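# An Inverse-Cube Law for ℓ₁ Iteratively Reweighted Shrinkage with Generic Operators and Starting Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iteratively reweighted shrinkage (IRS) minimizes an ℓ₁-penalized least-squares objective by majorizing the penalty with a quadratic, without smoothing. Figueiredo, Bioucas-Dias, and Nowak argued that Gaussian observation noise makes its singularities harmless with probability one. We ask how fast IRS, with exact linear solves, converges on average over the same noise. For every injective operator, and for almost every operator of any size, we prove that the expected objective gap after $t$ iterations is asymptotic to a constant times $t^{-3}$, from almost every fixed starting point. The constant is $\pi^2/3$ times a weighted Gaussian area of the surfaces across which the support of the minimizer changes. We also prove a lower bound of order $t^{-3}$ per pixel, uniform in the image size. This bound holds for every nonzero finitely supported blur, with compactly supported orthonormal wavelets of fixed depth, a bounded image, and a small constant starting vector.**

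## I. Introduction

Figueiredo, Bioucas-Dias, and Nowak [1] classify algorithms for wavelet-based restoration by which term of the objective is majorized. Majorizing the log-likelihood gives iterative shrinkage-thresholding (IST). Majorizing the penalty by a quadratic gives IRS [2], a form of iteratively reweighted least squares (IRLS). In IRS, a coefficient that reaches zero stays there, and one that comes close may take long to recover.

The treatment of this difficulty in [1] is probabilistic, and the randomness is that of the Gaussian noise in the observation. This suggests a quantitative question: *averaged over that noise, how fast does the objective decrease?* A statement holding with probability one cannot settle this, because rare slow runs may dominate the mean.

### A. The Mean Rate

Two kinds of rare event slow the algorithm down. A coefficient needed by the minimizer may pass very close to zero on the way. Alternatively, a coefficient of the minimizer itself may lie close to the threshold between zero and nonzero.

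For the ℓ₁ penalty, an injective or generic operator, and almost every starting point, we show that the first kind is asymptotically negligible. The second produces a mean gap of order exactly $t^{-3}$, with an explicit constant that does not depend on the starting point. No sparsity or incoherence is assumed.

### B. Large Images and Singular Blurs

That law concerns a fixed operator. For deconvolution with compactly supported orthonormal wavelets of fixed depth, we also bound the mean gap per pixel from below by $ct^{-3}$, with $c$ independent of the image size. Here the image is bounded, the blur is finitely supported but may be singular, and the start is a small constant vector, as in the experiments of [1].

### C. Outline of the Paper

Section II sets up the problem and discusses earlier work. Section III states the law, and Section IV gives the four steps leading to it. Section V treats large images, and Section VI concludes. All proofs are in Appendix A.

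## II. Problem Formulation

### A. Objective Function and Algorithm

The observation $y\in\mathbb R^N$ is Gaussian, with arbitrary mean, covariance $\sigma^2I$ with $\sigma>0$, and density $p$. The matrix $A\in\mathbb R^{N\times M}$ has columns $a_i$. In image restoration, $A=HW$ is a blur times a wavelet synthesis matrix, and the mean of $y$ is the blurred image $Hx$. For $\lambda>0$, the objective is

$$L(\theta)=\tfrac12\|y-A\theta\|^2+\lambda\|\theta\|_1 .$$

IRS is the iteration [1, eq. (32)]

$$\theta^{k+1}=EA^T(AEA^T+I)^{-1}y,\qquad E=\operatorname{diag}(|\theta^k|)/\lambda. \tag{1}$$

Write $r(\theta)=y-A\theta$ and $g(\theta)=A^Tr(\theta)$, and let $r^k,g^k$ be their values at $\theta^k$. Then (1) is equivalent to

$$\lambda\,\theta_i^{k+1}=|\theta_i^k|\,g_i^{k+1}\qquad\text{for all }i. \tag{2}$$

Since IRS is a majorization-minimization algorithm, the gap $\Delta_k=L(\theta^k)-\min L$ is nonincreasing.

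We put $G=A^TA$. For an index set $S$, $A_S$ is the corresponding submatrix, $G_S=A_S^TA_S$, and $P_S$ is the orthogonal projector onto the range of $A_S$.

### B. Walls and Margins

A vector $\theta^*$ minimizes $L$ if and only if $g^*=g(\theta^*)$ satisfies $\|g^*\|_\infty\le\lambda$ and $g_i^*=\lambda\operatorname{sign}\theta_i^*$ on the support of $\theta^*$.

*Definition 1:* The matrix $A$ is *admissible* if it is injective, or if it has no zero column and

$$|a_j^TA_SG_S^{-1}s|\ne1 \tag{3}$$

whenever $A_S$ has independent columns, $j\notin S$, and $s\in\{\pm1\}^S$.

With the other columns fixed, (3) excludes finitely many hyperplanes for $a_j$. Hence almost every matrix of any size is admissible. For admissible $A$ the minimizer is unique (Appendix A.1). The *margin* of coefficient $i$ is

$$\delta_i=|\theta_i^*|+\lambda-|g_i^*| .$$

It vanishes when the coefficient is zero and exactly at the threshold.

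*Definition 2:* Given $S$, an index $j\notin S$, and signs $s_i$ for $i\in S\cup\{j\}$, the *wall* $\Gamma$ is the set of vectors $r+A_S\vartheta$ such that

$$\|A^Tr\|_\infty\le\lambda,\qquad a_i^Tr=\lambda s_i\ \ (i\in S\cup\{j\}),\qquad s_i\vartheta_i\ge0\ \ (i\in S).$$

Only nonempty walls are considered. We set $d_\Gamma=\|(I-P_S)a_j\|$, which is positive for admissible $A$.

Coefficient $j$ enters or leaves the support of $\theta^*$ as $y$ crosses $\Gamma$.

### C. Related Problems and Approaches

The global rates known to us for ℓ₁ IRLS concern modified iterations. With adaptive smoothing and a null space property, convergence for basis pursuit is linear, locally [3] and globally [4]. With fixed smoothing, the smoothed objective converges at rate $O(1/t)$ [5]. Complexity bounds are also available for damped weights [6] and for other modified weight updates [7]. Straszak and Vishnoi [6] show that the unmodified basis pursuit iteration can fail from a start with no zero entry.

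Propositions 2 and 4 of [1] concern (1) itself, but give no rate, and the latter assumes convergence. We use neither.

Power laws in average-case optimization are known for quadratic objectives, where they come from small eigenvalues [8]. The law found here occurs even for $A=I$. Sublinear convergence of multiplicative updates at an exactly degenerate solution is also known [9].

Several of our tools come from elsewhere:

- The polyhedral description of the minimizer is standard [10].
- Nonsingular Jacobians are a familiar way to exclude bad starting points [11]. We need a quantitative version.
- Our entropy potential follows [6].
- Our comparison of logarithms uses the monotonicity argument for inexact proximal iterations [12]. Related continuous-time dynamics are studied in [13].
- The localization argument in Appendix A.7 is a discrete form of the energy method [14].

## III. The Mean Rate of IRS

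*Proposition 1:* Let $A$ be admissible. For Lebesgue-almost every starting point $\theta^0$, fixed independently of $y$, iteration (1) satisfies

$$\boxed{\ \lim_{t\to\infty}t^3\,\mathbb E_y\big[L(\theta^t)-\min L\big]=\frac{\pi^2}{3}\sum_{\Gamma}\Big(\frac{\lambda}{d_\Gamma}\Big)^3\int_\Gamma p\ } \tag{4}$$

The sum runs over all walls, and the integrals are taken with respect to $(N-1)$-dimensional area. The limit is finite and positive.

In denoising with an orthonormal basis, every $d_\Gamma$ equals one. The limit is then

$$\frac{\pi^2\lambda^3}{3}\sum_j\big(p_j(\lambda)+p_j(-\lambda)\big),$$

where $p_j$ is the density of the $j$-th noisy coefficient. With blur, a wall receives a large weight when its entering column is close to the span of the active columns.

If $A$ is injective and $\|A\|\le1$, IST is a contraction with a factor independent of $y$, so its mean gap decays geometrically. By (4), it eventually overtakes IRS in the mean, even if the linear systems of IRS are solved at no cost. This applies to the $9\times9$ uniform blur with orthonormal wavelets on a periodic $256\times256$ grid. In [1], an inexact version of IRS was found much faster than IST for this blur. That observation concerns a finite range of iterations and is compatible with (4).

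## IV. From the Starting Point to the Minimizer

Dividing $y$ and $\theta$ by $\lambda$ reduces all statements to $\lambda=1$, which we assume in this section and in the Appendix. Only $|\theta^0|$ enters (1), so we take $\theta^0$ in a fixed compact box $\mathcal B\subset(0,\infty)^M$ with nonempty interior.

Here and in Appendices A.1–A.6, $A$ is admissible. Positive constants $c,C,C_0,C_1$ may depend on $A$, $\mathcal B$, and $p$. The parameter $u$ is assumed to exceed a sufficiently large constant of this kind.

### A. How Close to Zero a Coefficient Can Pass

*Definition 3:* The pair $(y,\theta^0)$ is *$u$-tame* if $\|y\|\le u$ and

$$|\theta_i^k|\ge\exp\big(-(k+u)^3\big)\qquad\text{for all }i\text{ and all }k\ge0 .$$

*Proposition 2:* Suppose that $\|y\|\le u$ and $\min_i|a_i^Ty|\ge e^{-u}$. If $\theta^0$ is uniform on $\mathcal B$, then $(y,\theta^0)$ is $u$-tame with probability at least $1-e^{-u}$.

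### B. Leaving the Spurious Fixed Points

The iterates can linger only near finitely many residual vectors, and tameness limits the length of each stay.

*Proposition 3:* For a $u$-tame pair, $\Delta_k\le C/u$ for all $k\ge u^{C_0}$.

### C. Convergence Near the Minimizer

The next estimates remain valid when several margins are small at once.

*Proposition 4:* There is a constant $C_1$ such that the following holds for every $u$-tame pair and every $t\ge u^{C_1}$. Put $\Lambda=u^{C_1}+\log t$ and $\delta=\min\{1,\delta_1,\dots,\delta_M\}$. Then

a) $\Delta_t\le C\Lambda^2/t^2$;

b) $\Delta_t\le C\Lambda\exp(-c\,\delta t/\Lambda)$;

c) $|\theta_i^t|\ge e^{-C\Lambda}|g_i^*|^t$ whenever $|g_i^*|\ge1-c$.

### D. One Coefficient Near Its Threshold

Define

$$\chi(v)=\frac{v}{1-e^{-v}},\qquad \varphi(v)=\tfrac12\chi(v)^2-v\chi(v)+\tfrac12\max\{v,0\}^2,$$

with $\chi(0)=1$.

*Proposition 5:* Fix $b>0$ and write $\ell=\log t$. Suppose that the pair is $u$-tame with $u^{C_1}=\sqrt\ell$, that $\delta_j\le\ell^b/t$, and that $\delta_i\ge\ell^{-b}$ for all $i\ne j$. Put

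$$S=\operatorname{supp}\theta^*\setminus\{j\},\qquad d=\|(I-P_S)a_j\|,\qquad v=t\big(|g_j^*|+d^2|\theta_j^*|-1\big).$$

Then, uniformly as $t\to\infty$,

$$t^2\Delta_t=\varphi(v)/d^2+O(\ell^{-n})\qquad\text{for every fixed }n.$$

Thus a layer of width about $1/t$ around each wall carries a gap of order $1/t^2$. The factor $\pi^2/3$ in (4) is the integral of $\varphi$.

## V. A Lower Bound Independent of the Image Size

Consider periodic $n\times n$ images. Let $H$ be convolution with a fixed nonzero finitely supported kernel whose transfer function has modulus at most one. Let $W$ be the periodization of a compactly supported orthonormal wavelet basis with a fixed number of levels, and let $n$ be a multiple of its translation period. Put $A=HW$, which need not be admissible.

*Proposition 6:* Fix $\lambda,\sigma,B>0$. There are $\eta_0>0$ and $n_0$ with the following property. For each $\eta\in(0,\eta_0]$ there is $c>0$ such that iteration (1), started at $\theta^0=(\eta,\dots,\eta)$, satisfies

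$$\frac1{n^2}\,\mathbb E_y\big[L(\theta^t)-\min L\big]\ge\frac c{t^3}$$

for all $t\ge1$, all $n\ge n_0$, and all images $x$ with $\|x\|_\infty\le B$.

The proof shows that, on average, a fraction of at least order $1/t$ of the coefficients is close enough to the threshold to remain unresolved at time $t$.

## VI. Concluding Remarks

For admissible operators and almost every start, the mean gap of exact ℓ₁ IRS obeys (4). Accidental passages near zero do not affect even the leading constant, which is set by the coefficients of the minimizer that lie near the threshold.

The law is asymptotic, and our proof gives no practical estimate of its onset, because the constants grow very quickly with $M$. We have not shown that the exceptional set of starts excludes the constant vectors, nor obtained an upper bound uniform in the image size. The inexact variants IRS-1 and IRS-2 of [1] also remain open, since Proposition 2 uses the explicit inverse of the exact step.

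## Appendix A: Proofs

### A.1. Preliminaries

Let $\mathcal K=\{r:\|A^Tr\|_\infty\le1\}$. For $r\in\mathcal K$, the columns with $|a_i^Tr|=1$ are independent. This is clear if $A$ is injective. Otherwise, a maximal independent subset of these columns, together with one further column, would violate (3).

Since $\mathcal K$ is compact modulo $\ker A^T$, there is $c_0\in(0,1/2)$ such that, for every $y$, the columns indexed by

$$J=\{i:|g_i^*|\ge1-c_0\}$$

are independent. The optimality conditions give

$$L(\theta)-\min L=\tfrac12\|A(\theta-\theta^*)\|^2+\sum_i\big(|\theta_i|-g_i^*\theta_i\big). \tag{5}$$

The sum controls the coordinates outside $J$, and the first term then controls those in $J$. Hence $\theta^*$ is unique and, with $e^k=\theta^k-\theta^*$,

$$\|e^k\|+\|g^k-g^*\|\le C\sqrt{\Delta_k}\qquad\text{if }\Delta_k\le1. \tag{6}$$

For $s\in\{0,\pm1\}^M$ with support $S$, put

$$r^s=(I-P_S)y+(A_S^T)^+s_S,$$

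where $+$ denotes the pseudoinverse. Let $j\notin S$, let $d=\|(I-P_S)a_j\|$, and let $Z$ be the complement of $S\cup\{j\}$. Splitting $r(\theta)$ by means of $P_S$ gives

$$g_j(\theta)=a_j^Tr^s-d^2\theta_j+O\big(\|g_S(\theta)-s_S\|+\|\theta_Z\|\big). \tag{7}$$

On the cell $\{y:\operatorname{sign}\theta^*=s\}$ we have $\theta_S^*=G_S^{-1}(A_S^Ty-s_S)$ and $r(\theta^*)=r^s$. The unique minimizer depends continuously on $y$. Being piecewise affine, it is Lipschitz.

For sufficiently small $\alpha,\alpha'>0$, all $R\ge0$, all $i\ne j$, and all $l$, we claim that

$$\begin{aligned}
\mathbb P(\delta_j\le\alpha,\ \|y\|\ge R)&\le C\alpha e^{-R},\\
\mathbb P(\delta_j\le\alpha,\ \delta_i\le\alpha')&\le C\alpha\alpha',\\
\mathbb P(\delta_j\le\alpha,\ |a_l^Ty|\le\alpha')&\le C\alpha\alpha'.
\end{aligned} \tag{8}$$

Work in one cell. The gradient of $\theta_j^*$, for $j\in S$, is a row of $A_S^+$. The gradient of $g_j^*$, for $j\notin S$, is $(I-P_S)a_j$. The set $S$ and all indices with small margin lie in $J$, so the gradients involved are nonzero and linearly independent. The first two events therefore lie in finitely many slabs, or intersections of two transversal slabs, respectively. This gives their bounds.

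For the third bound, (7) shows that the central hyperplane of a slab has the form $\{a_j^Tr^{s'}=\pm1\}$, where $s'$ is $s$ with its $j$-th entry set to zero. Two distinct hyperplanes are transversal or a positive distance apart. It thus suffices to show that this hyperplane differs from $\{a_l^Ty=0\}$.

Under (3), it misses the origin. If $A$ is injective, its normal $(I-P_{S\setminus\{j\}})a_j$ can be parallel to a column only if it equals $a_j$. The hyperplane is then $\{a_j^Ty=\pm1\}$, which also misses the origin. This proves (8).

### A.2. Proof of Proposition 2

*Proof:* Monotonicity gives

$$\tfrac12\|r^k\|^2+\|\theta^k\|_1\le L(\theta^0)\le u^2. \tag{9}$$

Let $\mu$ be the measure $\prod_i d\theta_i/|\theta_i|$. We first show by induction that $\theta^k$ almost surely has no zero entry and has a $\mu$-density bounded by $u^{C(k+1)}$.

As a function of $\eta=|\theta^k|$, the quantity

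$$g_i^{k+1}=a_i^T(I+A\operatorname{diag}(\eta)A^T)^{-1}y$$

is rational and is nonzero at $\eta=0$. It therefore vanishes only on a null set. Off these null sets, (2) shows that the map $\eta\mapsto\theta=\theta^{k+1}$ has the smooth inverse $\eta_i=\theta_i/g_i(\theta)$. Its derivative is

$$\frac{\partial\log\eta}{\partial\log|\theta|}=I+\operatorname{diag}(1/g)\,G\operatorname{diag}(\theta).$$

The determinant equals $\det(I+G\operatorname{diag}\eta)$, which lies in $[1,(1+\|G\|u^2)^M]$ by (9). Taking absolute values multiplies a density bound by at most $2^M$. This completes the induction.

Tameness holds at $k=0$ for large $u$. Suppose that it first fails at time $k+1$. By (2), $\max_i\log(1/|g_i^{k+1}|)$ then exceeds $3(k+u)^2$. It therefore lies in $(n,n+1]$ for an integer $n\ge2(k+u)^2$. In that case $\theta^{k+1}$ belongs to the set defined by

$$e^{-(k+u)^3-n-1}\le|\theta_l|\le u^2\ \text{ for all }l,\qquad |a_i^Ty-(G\theta)_i|\le e^{-n}\ \text{ for some }i .$$

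Since $|a_i^Ty|\ge e^{-u}$, some $l$ satisfies $|G_{il}\theta_l|\ge e^{-u}/(2M)$. With the other coordinates fixed, $G_{il}\theta_l$ is confined to an interval of length $2e^{-n}$. The permitted values of $\theta_l$ thus have logarithmic measure at most $4Me^{u-n}$. Each other coordinate contributes a factor of at most $Cn^2$.

The probability of this case is therefore at most

$$Cu^{C(k+2)}n^{2M}e^{u-n}\le e^{-n/2}$$

for large $u$. Summing over $n$ and $k$ gives at most $e^{-u}$. ∎

### A.3. Proof of Proposition 3

*Proof:* The majorizer minimized at step $k$ has Hessian $G+\operatorname{diag}(1/|\theta^{k-1}|)$. By (9),

$$L(\theta^{k-1})-L(\theta^k)\ge\|\theta^k-\theta^{k-1}\|^2/(2u^2). \tag{10}$$

Let $\mathcal D(r)=y^Tr-\frac12\|r\|^2$. Weak duality gives $\mathcal D(r)\le\min L$ for $r\in\mathcal K$.

*Short steps.* Suppose that $\|\theta^k-\theta^{k-1}\|\le\varepsilon^2\le1$. Let $S=\{i:|\theta_i^{k-1}|>\varepsilon\}$, and let $s$ carry the signs of $\theta^{k-1}$ on $S$. By (2), $|g_i^k-s_i|\le\varepsilon$ on $S$. Off $S$ we have $|\theta_i^k|\le2\varepsilon$.

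It follows that $r^k=r^s+O(\varepsilon)$. Since $\theta_i^k$ and $g_i^k$ have the same sign, (9) also gives $\|\theta^k\|_1=(\theta^k)^Tg^k+O(u^2\varepsilon)$. Thus

$$\|r^k-r^s\|\le C\varepsilon,\qquad |L(\theta^k)-\mathcal D(r^k)|\le Cu^2\varepsilon. \tag{11}$$

*A long pause.* Take $\varepsilon=u^{-20}$. By (9) and (10), at most $2u^{84}$ steps are longer than $\varepsilon^2$. Put $T_0=\lceil3u^{84}\rceil$ and $T_{n+1}=T_n^4$. Choose a short step in each interval $(T_n,2T_n]$, for $0\le n\le3^M$.

Two of the chosen times, $k<k'$, have the same $s$. They satisfy

$$u^{84}\le k,\qquad k^4/16\le k'\le u^{C_0}.$$

By (11), $L(\theta^k)-L(\theta^{k'})\le Cu^{-18}$. By (10), every step between these times has length at most $Cu^{-8}$.

Applying (11) again, every intermediate residual lies within $Cu^{-4}$ of one of the $3^M$ points $r^s$. Consecutive residuals are also within $Cu^{-4}$ of each other. Any two visited points $r^s$ are therefore joined by a chain of at most $3^M$ links, each of length at most $Cu^{-4}$. Consequently,

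$$\|r^l-r^k\|\le Cu^{-4}\qquad(k\le l\le k').$$

*The pause is nearly optimal.* If $|g_i^k|>1+u^{-3}$ for some $i$, then $|g_i^l|\ge1+u^{-3}/2$ throughout the pause. Tameness and (2) give

$$\log|\theta_i^{k'}|\ge-(k+u)^3+\frac{k'-k}{4u^3}>2\log u,$$

contradicting (9). Hence $r^k/(1+u^{-3})\in\mathcal K$. Since $\|y\|$ and $\|r^k\|$ are $O(u)$, weak duality gives $\mathcal D(r^k)\le\min L+C/u$. Now (11) yields $\Delta_k\le C/u$, and monotonicity finishes the proof. ∎

### A.4. Proof of Proposition 4

*Proof:* Change the signs of columns so that $g^*\ge0$, and hence $\theta^*\ge0$. Put $k_0=\lceil u^{C_0}\rceil$ and choose $C_1$ so that $(k_0+u)^3\le u^{C_1}$. Then $|\theta_i^{k_0}|\ge e^{-\Lambda}$.

For $k\ge k_0$, Proposition 3 and (6) give $\|e^k\|+\|g^k-g^*\|\le Cu^{-1/2}$. Therefore $\theta_i^k>0$ on $J$, and

$$|\theta_i^k|\le(1-c_0/2)^{k-k_0}\qquad(i\notin J). \tag{12}$$

*Entropy decreases.* Define

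$$V_k=\sum_i\Big(\theta_i^*\log\frac{\theta_i^*}{|\theta_i^k|}-\theta_i^*+|\theta_i^k|\Big)\ge0 .$$

If $\theta_i^*=0$, the $i$-th term is $|\theta_i^k|$. If $\theta_i^*>0$, it is at most

$$4\Big(1+\log_+\frac{\theta_i^*}{\theta_i^k}\Big)\min\Big\{|e_i^k|,\ \frac{(e_i^k)^2}{\theta_i^*}\Big\}. \tag{13}$$

Indeed, for $\theta_i^k\ge\theta_i^*/2$ the term is at most $(e_i^k)^2/\theta_i^k$. Otherwise it is at most $\theta_i^*\log(\theta_i^*/\theta_i^k)$, and $\theta_i^*\le2|e_i^k|$. Since $\theta_i^*\le|\theta_i^{k_0}|+1$, we obtain $V_{k_0}\le C\Lambda$.

With $\gamma_i=|g_i^{k+1}|$, equation (2) gives

$$\begin{aligned}V_{k+1}-V_k={}&\sum_i(|\theta_i^{k+1}|-\theta_i^*)(\gamma_i-1)\\&+\sum_i\Big[\theta_i^*(\gamma_i-1-\log\gamma_i)-|\theta_i^k|(\gamma_i-1)^2\Big].\end{aligned}$$

The first sum equals $(e^{k+1})^Tg^{k+1}-\|\theta^{k+1}\|_1+\|\theta^*\|_1$. By convexity of the data term, it is at most $-\Delta_{k+1}$.

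In the second sum, the terms with $\theta_i^*=0$ are nonpositive. For the others $\gamma_i$ is close to one, so each is at most

$$(\theta_i^*-\theta_i^k)(\gamma_i-1)^2\le Cu^{-1/2}\Delta_{k+1}.$$

For large $u$ it follows that

$$V_k-V_{k+1}\ge\tfrac12\Delta_{k+1},\qquad\sum_{k>k_0}\Delta_k\le C\Lambda. \tag{14}$$

*Logarithms stay controlled.* For $i\in J$, put

$$\tilde\theta_i^k=(\theta_i^*+1/t)(g_i^*)^{k-k_0},\qquad \xi_i^k=g_i^*\log(\theta_i^k/\tilde\theta_i^k).$$

Then $|\tilde\theta_i^k-\theta_i^*|\le1/t$. At $k=k_0$ the ratio inside the logarithm lies in $[e^{-\Lambda}/3,\,t]$, so $\|\xi^{k_0}\|\le C\Lambda$. By (2) and (6),

$$\xi_i^{k+1}-\xi_i^k=g_i^*\log(g_i^{k+1}/g_i^*)=g_i^{k+1}-g_i^*+O(\Delta_{k+1}).$$

Using (12), this becomes

$$\xi^{k+1}+G_J(\theta_J^{k+1}-\tilde\theta^{k+1})=\xi^k+O\big(\Delta_{k+1}+1/t+(1-c_0/2)^{k-k_0}\big).$$

The vectors $\xi^{k+1}$ and $\theta_J^{k+1}-\tilde\theta^{k+1}$ have the same signs. Taking the inner product with $G_J^{-1}\xi^{k+1}$ therefore shows that the $G_J^{-1}$-norm of $\xi$ increases by at most a constant times the error term.

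By (14), $\|\xi^k\|\le C\Lambda$ for $k_0\le k\le t$. This proves c). It also gives $\theta_i^*/\theta_i^k\le e^{C\Lambda}$ on the support of $\theta^*$.

*Rates.* For $k_0\le k\le t$, equations (5), (6), and (13) now yield

$$V_k\le C\Lambda\sqrt{\Delta_k},\qquad V_k\le C\Lambda\Delta_k/\delta .$$

We may assume that $V_k>0$ in this range, since otherwise the minimizer has been reached.

The first bound and (14) give $V_k-V_{k+1}\ge cV_{k+1}^2/\Lambda^2$. Hence $1/V_{k+1}-1/V_k\ge c/\Lambda^2$. This is immediate if $V_{k+1}\ge V_k/2$, and follows from $V_k\le C\Lambda$ otherwise. Thus $V_{\lfloor t/2\rfloor}\le C\Lambda^2/t$. By (14) and monotonicity, $t\Delta_t\le4V_{\lfloor t/2\rfloor}$, which proves a).

The second bound and (14) give $V_k\ge(1+c\delta/\Lambda)V_{k+1}$. Together with $\Delta_t\le2V_{t-1}$, this proves b). ∎

### A.5. Proof of Proposition 5

*Proof:* Again arrange that $g^*\ge0$. We write $\tilde O$ for bounds up to a fixed power of $\ell$, and call a quantity *negligible* if it is $O(\ell^{-n})$ for every $n$.

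For large $t$ we have $S\cup\{j\}\subset J$, so $d\ge c$. Let $s$ be the indicator of $S$, let $Z$ be as in (7), and put $\rho=a_j^Tr^s$. Applied to $\theta^*$, equation (7) gives

$$\rho=1+v/t,\qquad\theta_j^*=\frac{\max\{v,0\}}{d^2t},\qquad v=\tilde O(1).$$

Put $k_1=\lceil e^{\sqrt\ell}\rceil$. By Proposition 4a) and (6), both $e^k$ and $g^k-g^*$ are $\tilde O(1/k)$ for $k_1/4\le k\le t$. In this range,

$$|g_i^k|\le1-\ell^{-b}/2\quad(i\in Z),\qquad\theta_i^k\ge\ell^{-b}/2\quad(i\in S).$$

Hence $\|\theta_Z^k\|=O(k^{-4})$ for $k_1/2\le k\le t$. Moreover, $\theta_j^k$ and $g_j^k-1$ are $\tilde O(1/k)$, so (2) gives $\theta_j^{k+1}-\theta_j^k=\tilde O(k^{-2})$.

*The coordinates in $S$.* Put $h^k=g_S^k-\mathbf 1$. By (2), $\theta_S^{k+1}-\theta_S^k=\operatorname{diag}(\theta_S^k)h^{k+1}$. Therefore

$$h^{k+1}+G_S\operatorname{diag}(\theta_S^k)\,h^{k+1}=h^k+\tilde O(k^{-2}).$$

Take the inner product with $G_S^{-1}h^{k+1}$. In the $G_S^{-1}$-norm, this gives

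$$(1+c\ell^{-b})\|h^{k+1}\|\le\|h^k\|+\tilde O(k^{-2}).$$

Iterating from $\lceil k/2\rceil$ to $k$ shows that $h^k=\tilde O(k^{-2})$ for $k_1\le k\le t$.

*The coordinate $j$.* Equations (2) and (7) now give

$$\frac1{\theta_j^{k+1}}=\frac1{\rho_k}\Big(\frac1{\theta_j^k}+d^2\Big),\qquad\rho_k=1+\frac vt+\tilde O(k^{-2}).$$

For $k_1\le k<t$, any product of $m$ consecutive factors $\rho_k$ equals $e^{vm/t}$ up to a negligible relative error. Up to such an error,

$$\frac1{\theta_j^t}=\frac{e^{-v}}{\theta_j^{k_1}}+d^2\sum_{m=1}^{t-k_1}e^{-vm/t}.$$

Proposition 4c), applied at time $k_1$, gives $1/\theta_j^{k_1}\le e^{C\sqrt\ell}$. Also,

$$\frac1{\chi(v)}=\int_0^1e^{-v\tau}\,d\tau\ge\frac{c\max\{1,e^{-v}\}}{1+|v|}.$$

Relative to $t/\chi(v)$, both the initial term and the error in replacing the sum by $t/\chi(v)$ are therefore negligible. Since $\chi(v)=\tilde O(1)$, we conclude that $d^2t\,\theta_j^t-\chi(v)$ is negligible.

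*The objective.* For $\theta\ge0$ supported in $S\cup\{j\}$, completing the square in $\theta_S$ gives

$$L(\theta)=\text{const}+\tfrac12d^2\theta_j^2-(\rho-1)\theta_j+\tfrac12h^TG_S^{-1}h,\qquad h=g_S(\theta)-\mathbf 1 .$$

Apply this to $\theta^*$ and to $\theta^t$. The contributions of $h^t$ and $\theta_Z^t$ are $\tilde O(t^{-4})$. Subtracting the two values proves the claim. ∎

### A.6. Proof of Proposition 1

*Proof:* For $v>0$ put $w=v/(e^v-1)$. Then $\varphi(v)=w^2/2$ and $\varphi(-v)=w^2/2+vw$. So $\varphi$ is bounded and nonnegative, and

$$\int_{\mathbb R}\varphi=\int_0^\infty\frac{v^2e^v}{(e^v-1)^2}\,dv=\int_0^\infty\frac{2v}{e^v-1}\,dv=\frac{\pi^2}3. \tag{15}$$

Put $\ell=\log t$ and $b=4C_1+2$. Let $Y_t$ be the set of observations for which some $j$ satisfies $\delta_j\le\ell^b/t$, while $\delta_i\ge\ell^{-3b}$ for all $i\ne j$. For large $t$ this index is unique. Define $\psi_t(y)=\varphi(v)/(d^2t^2)$ on $Y_t$, with $v$ and $d$ as in Proposition 5, and $\psi_t=0$ elsewhere.

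*Approximation.* Let $\theta^0$ be uniform on $\mathcal B$ and independent of $y$. We claim that

$$t^3\,\mathbb E_{\theta^0}\mathbb E_y|\Delta_t-\psi_t|=O(\ell^{-2}). \tag{16}$$

By Proposition 2 and Gaussian estimates, the pair fails to be $\ell^2$-tame with probability $O(e^{-\ell^2})$. We have $\Delta_t\le L(\theta^0)$, which is square integrable, and $\psi_t\le Ct^{-2}$. By the Cauchy–Schwarz inequality, this event can be discarded.

On its complement, Proposition 4 applies with $\Lambda\le2\ell^{2C_1}$. If $\delta>\ell^b/t$, then $\psi_t=0$, and part b) makes $\Delta_t$ smaller than every power of $1/t$. If $\delta\le\ell^b/t$, part a) gives $\Delta_t+\psi_t\le C\ell^bt^{-2}$. We split this last event into three cases.

1. Suppose $y\notin Y_t$. By (8), this has probability $O(\ell^{-2b}/t)$, so it contributes $O(\ell^{-b})$ to (16).
2. Suppose $y\in Y_t$, but the pair is not $u$-tame for $u=\ell^{1/(2C_1)}$. Proposition 2, applied conditionally on $y$, and (8) bound the probability by $C\ell^be^{-u}/t$. The contribution is negligible.
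3. Suppose $y\in Y_t$ and the pair is $u$-tame. This has probability $O(\ell^b/t)$. Proposition 5, with exponent $3b$, makes the contribution negligible.

This proves (16).

*The mean of $\psi_t$.* Partition $Y_t$ according to $j$, the set $S$, and the signs of $g^*$ on $S\cup\{j\}$. These data define a set $\Gamma$ as in Definition 2, possibly empty.

On one piece, $v=t(\pm a_j^Tr^s-1)$ is an affine function of $y$ whose gradient has length $td$. Write $y=y'+v\nu/(td)$, where $y'$ lies in the hyperplane $v=0$ and $\nu$ is its unit normal. The piece contributes

$$d^{-3}\iint\varphi(v)\,p(y)\,\mathbf 1_{\rm piece}(y)\,dy'\,dv$$

to $t^3\mathbb E\psi_t$.

Fix $v$. If $y'\in\Gamma$ and all its margins other than the $j$-th are positive, Lipschitz continuity of $\theta^*$ puts $y$ in the piece for large $t$. The remaining points of $\Gamma$ have zero area, by the transversality shown in A.1. If $y$ lies in the piece for infinitely many $t$, continuity gives $y'\in\Gamma$. Thus the indicator tends to $\mathbf 1_\Gamma(y')$ almost everywhere.

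The integrand is dominated by the integrable function $\varphi(v)\sup_\tau p(y'+\tau\nu)$. By (15), $t^3\mathbb E\psi_t$ tends to the right-hand side of (4). This limit is finite because there are finitely many walls. It is positive because every facet of $\mathcal K$ is a wall, with $S=\emptyset$.

*A fixed start.* For rational $q>1$, put $t_n=\lceil q^n\rceil$. The bounds (16) are summable along this sequence. Hence (4) holds along every such sequence, for almost every $\theta^0\in\mathcal B$.

Since $\mathbb E_y\Delta_t$ is nonincreasing, letting $q\downarrow1$ gives the full limit. Countably many boxes cover $(0,\infty)^M$. Finally, undoing the normalization $\lambda=1$ contributes a factor $\lambda^2$ from the objective and a factor $\lambda$ from the Gaussian area. ∎

### A.7. Proof of Proposition 6

*Proof:* Constants here do not depend on $n$, $t$, or the image. Index the coefficients by pixels so that $A_{zi}=0$ whenever the periodic sup-distance from $z$ to $i$ exceeds a fixed integer $w\ge1$. Fix an index $j$, and let $Q_m$ be the ball of radius $2wm$ about it.

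*A localization estimate.* There is an integer $m_*\ge6$ with the following property. Let $0<\varepsilon\le1$, $r=y'-A\theta$, and $\beta\ge0$. Suppose that

$$\theta_i(A^Tr)_i\ge\tfrac14|\theta_i|-\beta_i\ \text{ for all }i,\qquad\sum_{Q_{m+1}}\big(\tfrac12y'^2+\beta\big)\le\varepsilon m^{5/2}\ \text{ for all }m\ge m_*. \tag{17}$$

Then

$$U_m:=\sum_{Q_m}\big(\tfrac14|\theta|+\tfrac12r^2\big)\le2\varepsilon m^{5/2}\qquad(m\ge m_*). \tag{18}$$

To prove this, sum $\theta_i(A^Tr)_i$ over the ball of radius $2wm+w$. The result differs from the sum of $r_z(A\theta)_z$ over the same ball only through pairs $(z,i)$ lying in $Q_{m+1}\setminus Q_m$. On that shell,

$$\Big(\sum|\theta|\Big)\max|r|\le C(U_{m+1}-U_m)^{3/2}.$$

Also, $r_z(A\theta)_z\le\frac12y_z'^2-\frac12r_z^2$. Hence

$$U_m\le\varepsilon m^{5/2}+C(U_{m+1}-U_m)^{3/2}.$$

If (18) fails at $m$, then $U_{m+1}-U_m\ge c\varepsilon m^{5/3}$. For sufficiently large $m_*$, this exceeds $2\varepsilon((m+1)^{5/2}-m^{5/2})$. So (18) fails at $m+1$, and thus at all larger indices. This is impossible, since $U_m$ is bounded on a finite grid.

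Fix $\varepsilon$ so that $4\varepsilon m_*^{5/2}\le1/16$.

*An event of probability at least $c/t$.* On $\ell^2(\mathbb Z^2)$ the operator $HW$ is injective, because a nonzero trigonometric polynomial vanishes only on a null set. Its adjoint therefore has dense range. Approximating a coordinate vector and rescaling, we find a finitely supported $q$ with

$$(A^Tq)_j=1,\qquad|(A^Tq)_i|\le\tfrac14\quad(i\ne j).$$

The same relations hold on all sufficiently large periodic grids.

Put $y'=y-q$. For $t\ge2$, let $\mathcal E_j$ be the event that

$$1-\frac1t\le a_j^Ty\le1,\qquad\sum_{Q_{m+1}}\tfrac12y'^2\le\tfrac18\varepsilon m^{5/2}\quad(m\ge m_*).$$

Choose a large fixed ball containing the supports of $q$ and $a_j$. With probability at least $1/2$, the pixels outside it use at most half of each allowance in the second condition. This follows from a Chernoff bound and a sum over $m$, because $|Q_{m+1}|=O(m^2)$.

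On the pixels inside, restrict $y'$ to a small fixed Euclidean ball intersected with the slab $-1/t\le a_j^Ty'\le0$. This set has volume at least $c/t$, and the Gaussian density is bounded below on it. By independence, $\mathbb P(\mathcal E_j)\ge c/t$.

*The iterates on $\mathcal E_j$.* For sufficiently small $\eta$, we prove by induction on $k$ that

$$\sum_{Q_m}\tfrac14|\theta^k|\le2\varepsilon m^{5/2}\ \ (m\ge m_*),\qquad|\theta_i^k|\le2^{-k}\eta\ \ (i\in Q_1\setminus\{j\}),\qquad0<\theta_j^k\le2\eta .$$

These bounds hold at $k=0$. By (2), for every $\alpha>0$,

$$\theta_i^{k+1}g_i^{k+1}\ge2\alpha|\theta_i^{k+1}|-\alpha^2|\theta_i^k|.$$

Take $\alpha=1/4$ for $i\ne j$ and $\alpha=5/8$ for $i=j$. The first condition in (17) then holds for $\theta=\theta^{k+1}$ and $r=r^{k+1}-q$, with $\beta_i=|\theta_i^k|/16$ for $i\ne j$ and $\beta_j=\eta$. The second holds if $\eta\le\varepsilon/8$, because $\frac12(m+1)^{5/2}\le\frac34m^{5/2}$ for $m\ge6$.

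Thus (18) gives the first bound at time $k+1$. It also gives $|(A^Tr)_i|\le1/4$ on $Q_1$. Hence $|g_i^{k+1}|\le1/2$ on $Q_1\setminus\{j\}$, which gives the second bound.

Put $\zeta_k=\sum_{i\ne j}G_{ji}\theta_i^k$, so that $\zeta_k=O(2^{-k}\eta)$, and put $\rho_k=a_j^Ty-\zeta_k$. Equation (2) becomes

$$\frac1{\theta_j^{k+1}}=\frac1{\rho_{k+1}}\Big(\frac1{\theta_j^k}+G_{jj}\Big).$$

For small $\eta$, the factors $\rho_k$ are positive, and every product of consecutive ones is at most $2$. This gives the third bound and closes the induction.

Every such product of at most $t$ factors is at least $\frac12(1-1/t)^t\ge1/8$. Since $G_{jj}\le1$,

$$\theta_j^t\ge\frac1{8(1/\eta+t)}.$$

*The gap.* On $\mathcal E_j$, setting $\theta_j^t$ to zero decreases $L$ by

$$\tfrac12G_{jj}(\theta_j^t)^2+\theta_j^t(1-a_j^Ty+\zeta_t),$$

which is at least $c/t^2$ once $t$ exceeds a fixed constant.

Choose at least $cn^2$ translates of $j$ by multiples of the wavelet period, at pairwise distance greater than $2w$. Their columns are orthogonal, so the decreases add over those translates whose events occur. Therefore $\mathbb E\Delta_t\ge cn^2t^{-3}$ for large $t$. Monotonicity extends the bound to all $t\ge1$, with a smaller constant. ∎
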